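# A CONVERSE TO ORDER-LIPSCHITZ STABILITY, AND AN OBSTRUCTION TO IT, FOR PARAMETRIC ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions $f(t,\alpha)$ occur as the optimal value of a robust linear program whose data depend semialgebraically on $t$ and whose spectrahedral uncertainty sets grow with a radius $\alpha$. The programs satisfy the Slater condition and have nonempty bounded solution sets, and some uncertainty sets may be kept fixed. For Lipschitz data, $f$ is semialgebraic, continuous, nondecreasing in $\alpha$, order-Lipschitz, and locally Lipschitz for $\alpha>0$. We show that these properties are not sufficient. There is a further stability law: at a positive radius, the rescaled sensitivity $\partial f/\partial\alpha$ has no poles. For one data parameter this is the only further restriction, and affine data realize every function that obeys it. For any number of data parameters, the listed properties characterize the functions that can be realized with $\theta$-Hölder data for every $\theta<1$.

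**Key words.** Robust linear program, optimal value function, order-Lipschitz continuity, spectrahedron, semialgebraic function.

**AMS subject classifications.** 90C31, 90C34, 90C22, 14P10

## 1. Introduction

A stability theorem restricts how the optimal value of a program can respond to its parameters. To know whether all restrictions have been found, one needs a converse. We study this question for robust linear programs in which the data and the size of the uncertainty sets vary together.

For $\alpha\ge0$ and $j=1,\dots,q$, let
$$U_j^\alpha:=\Big\{u\in\mathbb R^s\ \Big|\ A_j^0+\sum_{i=1}^s u^iA_j^i+e_j\alpha I\succeq0\Big\},\qquad e_j\in\{0,1\},\tag{1.1}$$
where the matrices are symmetric and $U_j^0$ is nonempty and compact. The *data* $D=(c,\mathcal A,\mathcal B)$ consist of $c\in\mathbb R^n$ and affine maps $\mathcal A_j:\mathbb R^s\to\mathbb R^n$, $\mathcal B_j:\mathbb R^s\to\mathbb R$. The program is
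$$v(D,\alpha):=\inf_{x\in\mathbb R^n}\{c^\top x\mid \mathcal A_j(u)^\top x\le\mathcal B_j(u)\ \ \forall u\in U_j^\alpha,\ j=1,\dots,q\}.\tag{PRLP}$$
It is *well posed* if some point satisfies all constraints strictly and the solution set is nonempty and bounded.

Chuong and Tinh [5] treat the case where all sets grow and the case where all are fixed. We allow both kinds in one program, for a reason given in Remark 5.5. Their Theorem 4.3 shows that a well-posed program has an order-Lipschitz value function near $\alpha=0$.

Let $T\subset\mathbb R^d$ be a compact box with nonempty interior. A function $f:T\times[0,1]\to\mathbb R$ is *realized* by a data map $t\mapsto D(t)$ if, for some $n$ and some sets (1.1), the program is well posed at every $(D(t),\alpha)$ and has value $f(t,\alpha)$. We call $f$ *admissible* if it is semialgebraic, continuous, locally Lipschitz where $\alpha>0$, and satisfies, for some $\kappa$,
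$$f(t,\alpha)-f(t',\alpha')\le\kappa\|t-t'\|\quad\text{whenever }\alpha\le\alpha'.\tag{1.2}$$
Condition (1.2) is order-Lipschitz continuity together with monotonicity in $\alpha$.

Lipschitz semialgebraic data realize only admissible functions. The converse fails, for the following reason. Let $d=1$ and write $f_\alpha:=\partial f/\partial\alpha$. We say that $f$ has a *pole* at $(t_0,\alpha_0)$ if, for some rational $\gamma\in(0,1)$ and some choice of the two signs, the limit
$$\varphi(r):=\lim_{\delta\downarrow0}\delta^{\gamma-1}f_\alpha(t_0\pm\delta,\ \alpha_0\pm r\delta^\gamma)\tag{1.3}$$
is finite for all small $r>0$ and tends to $+\infty$ as $r\downarrow0$. We prove three results.

- A function realized by Lipschitz semialgebraic data has no pole with $\alpha_0>0$ (Theorem 3.2). This excludes even some Lipschitz admissible functions.
- For $d=1$, the functions realized by affine data are exactly the admissible functions without such poles (Theorem 5.4).
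- For every $d$, a function is admissible if and only if, for each $\theta<1$, it is realized by $\theta$-Hölder semialgebraic data (Theorem 5.3). The program may depend on $\theta$.

**Relationships to earlier work.** Lipschitz estimates for the optimal value appear in [3] for semi-infinite programs and in [4] for robust ones. Sturm's error bound [15] controls the growth of the sets (1.1) at $\alpha=0$. Difference-of-convex structure is established in [10] for quadratic programs with fixed matrices. All these are necessary conditions. The closest converse that we know in the literature is due to Ashkenazi-Golan, Solan and Zseleva [1]: the values of matrix games that are polynomial in one parameter are exactly the continuous piecewise rational functions. Their parameter may act with either sign. A radius can only tighten constraints, which causes both the obstruction and most of the work below.

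Section 2 develops the tools. Section 3 proves the necessary conditions. Section 4 constructs monotone representations, and Section 5 turns them into robust linear programs. Section 6 records what remains open.

## 2. Preliminaries and auxiliary results

We use standard semialgebraic geometry [2] and valuation theory [6]. A *Nash* function is an analytic semialgebraic function.

A *game function* is a function
$$G(z)=\min_{\xi\in X}\max_{\zeta\in Y}\Big[P_0(\xi,\zeta)+\sum_i z_iP_i(\xi,\zeta)\Big],\tag{2.1}$$
where $X,Y$ are nonempty compact spectrahedra and the $P_i$ are biaffine. It is Lipschitz and semialgebraic. The variable $z_i$ is *positive* if $P_i=\sum_j\phi_j(\xi)\psi_j(\zeta)$ with affine $\phi_j\ge0$ on $X$ and $\psi_j\ge0$ on $Y$. Affine functions are game functions. So are the sum, maximum and minimum of the variables, with all variables positive.

**Lemma 2.1.** *Let $G,H_1,\dots,H_k$ be game functions.*

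(i) *The functions $-G(z)$, $-G(-z)$ and, for $r>0$, $(r,z)\mapsto rG(z/r)$ are given by game functions. In the last two, the positive variables of $G$ stay positive.*

(ii) *$G(H_1,\dots,H_k)$ is a game function. A variable is positive in it if every $H_i$ involving that variable has it positive and occupies a positive variable of $G$.*

*Proof.* For (i), exchange the players or multiply the payoff by $r$.

For (ii), we use the sequence-form construction (cf. [16]). Each $P_i$ is a difference of two sums of products of nonnegative affine functions. Using $-H_i$ as further arguments, we may therefore assume that all variables of $G$ are positive.

Consider a term $\phi(\xi)\psi(\zeta)H_i$, where $H_i$ has strategy sets $X',Y'$ and payoff $P'$. Give the players new variables $\xi'\in\phi(\xi)X'$ and $\zeta'\in\psi(\zeta)Y'$. Replace the term by the biaffine function $\phi\psi\,P'(\xi'/\phi,\zeta'/\psi)$. Homogenizing the matrix inequalities shows that the enlarged strategy sets are compact spectrahedra. A saddle point of the outer game, together with the scaled saddle points of the inner games, is a saddle point of the new game. Homogenization also preserves nonnegative affine factors. □

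**Lemma 2.2.** *Let $p\in\mathbb Q$ and $C>0$. On the stated set, each of the following agrees with a game function in which all variables are positive:*

- *$\rho^p$ for $p\ge1$ and $0<\rho\le C$;*
- *$-\rho^p$ for $p<0$ and $\rho\ge1/C$;*
- *$\sigma\rho^p$ for $0<p\le1$, $0<\rho\le C$ and $0\le\sigma\le C\rho^{1-p}$.*

*Moreover, every Nash function agrees locally with a game function.*

*Proof.* The convex hull of the moment curve over a compact interval is a compact spectrahedron. Hence a polynomial game on two intervals with a pure saddle point gives a game function (cf. [11]). Nonnegative rational exponents are handled by substituting powers for the strategies. The three functions are
$$\max_b\,[pb^{p-1}\rho-(p-1)b^p],\qquad \min_a\,[-pa^{1-p}\rho-(1-p)a^{-p}],$$
$$\min_a\max_b\,[pa\rho+b\sigma-pab^{1/p}],$$
with $a,b$ in a sufficiently long interval $[0,R]$. The last game has the saddle point $a=\sigma\rho^{p-1}$, $b=\rho^p$.

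It follows that the Nash germs at a point that agree with game functions form a local ring containing the polynomials. The ring of all Nash germs is the henselization of the localized polynomial ring [2, Chapter 8]. It therefore suffices to show that our ring is closed under taking simple roots.

Consider a polynomial of degree $m$ over this ring with a simple root at the base point. After a real affine substitution and a scaling, at that point it is as close as we wish to $w-1/(2m)$. Substitute $w=b/(1+b)$ and multiply by $(1+b)^m$. The coefficient of $b^k$ is then close to $\binom mk(2k-1)/(2m)$. So the equation becomes $\sum_{k\ge1}c_kb^k=1$ with all $c_k>0$. Its positive root is locally the value of the game $b+a(1-\sum c_kb^k)$, which is concave in $b$ and affine in $a\in[0,R]$. □

**Germs.** An ultrafilter $\mathfrak U$ of semialgebraic subsets of a box is *generic* if all its members have interior points. We shall use the following compactness principle. If each generic ultrafilter contains a set from a given family, then finitely many sets of the family cover the box up to a nowhere dense set.

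Semialgebraic functions, identified when they agree on a member of $\mathfrak U$, form a real closed field $K$, algebraic over $\mathbb R(t)$. Partial derivatives act on $K$, and each bounded germ has a real limit. We write $a\lesssim b$ if $a/b$ is bounded, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The *magnitudes* $K_{>0}/{\asymp}$ form a $\mathbb Q$-vector space of dimension at most $d$.

We need two decomposition theorems.

**(K)** [7] Every semialgebraic set is a finite union of semialgebraic manifolds, in each of which the inner distance is at most a constant times the Euclidean distance.

**(P)** [13] Every open semialgebraic set contains a dense finite union of *Lipschitz cells*. After a permutation of coordinates, such a cell is given by inequalities $\chi_i(t_1,\dots,t_{i-1})<t_i<\chi_i'(t_1,\dots,t_{i-1})$, whose bounds are infinite or Lipschitz and semialgebraic.

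Lipschitz semialgebraic functions extend to the whole space by McShane's formula. So by (K), a germ with bounded gradient has a Lipschitz representative. Applying (P) to a complement shows that every nowhere dense semialgebraic set lies in finitely many Lipschitz graphs over coordinate hyperplanes.

**Lemma 2.3.** *Let $r,\rho,\nu$ be positive germs and let $p\in\mathbb Q$. Suppose that $g:=r(\rho/r)^p\nu$ satisfies $g\lesssim\rho\lesssim r$. Then $g=\pm G(r,r\nu^e,\rho)$, where $e\in\mathbb Q$, $\nu^e$ is bounded, and $G$ is a game function whose last variable is positive.*

*Proof.* By Lemma 2.1(i), we may take $r=1$. If $\nu\lesssim1$ and $p\ge0$, then Lemma 2.2 applies to $\nu\rho^p$, with one composition when $p>1$. Otherwise put $\sigma:=\nu^{1/(1-p)}$, so that $g=\sigma(\rho/\sigma)^p$. If $\nu\lesssim1$ and $p<0$, then $\sigma\lesssim\rho$. If $\nu\gg1$, then necessarily $p>1$ and $\rho\lesssim\sigma\lesssim1$. Lemmas 2.1(i) and 2.2 cover both cases. □

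The next two lemmas are versions, for germs, of the preparation theorem of Parusiński [12] and Lion and Rolin [8]. Lipschitz centers are also used in Lipschitz stratification theory [9].

Let $K'\subset K$ be a real closed subfield containing $\mathbb R$, and let $K$ be algebraic over $K'(w)$, with $w\notin K'$. A nonzero germ is *new* if its magnitude does not occur in $K'$. A nonzero germ $h$ is *prepared at* $a\in K'$ if
$$h=\lambda\eta^p\,V(\lambda_1\eta^{p_1},\dots,\lambda_m\eta^{p_m}),\qquad\eta:=|w-a|.\tag{2.2}$$
Here the coefficients lie in $K'$, the exponents are rational, the arguments of $V$ are bounded, and $V$ is Nash and nonzero at their limit.

**Lemma 2.4.** *For each $h\ne0$ there is $a_0\in K'$ such that $h$ is prepared at every $a\in K'$ with $|w-a|\lesssim|w-a_0|$. If $\eta=|w-a|$ is new, then every $h\ne0$ is prepared at $a$.*

*Proof.* Suppose $|w-a|\lesssim|w-a_0|$. In $w-a_0=(w-a)+(a-a_0)$, factor out the term of larger magnitude. This prepares $w-a_0$ at $a$, and hence also every germ prepared at $a_0$. Factoring polynomials into linear and quadratic factors now prepares every element of $K'(w)$.

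If some $\eta=|w-a|$ is new, put $K_1:=\bigcup_mK'(\eta^{1/m})$. Its elements are prepared, since a polynomial in $\eta^{1/m}$ has a unique dominant term. Otherwise put $K_1:=K'(w)$. In both cases $K_1$ has divisible value group and residue field $\mathbb R$. Its henselization is therefore real closed [6], and equals $K$.

The Nash functions of bounded elements of $K_1$ form a henselian local ring, by the implicit function theorem. By the universal property of henselization, this ring contains every bounded element of $K$. Thus $h$ is an element of $K_1$ times a unit of this ring, which proves the first assertion.

Finally, if $|w-a|$ is new, then $|w-a|\lesssim|w-a_0|$ for every $a_0$. Otherwise we would have $|w-a|\asymp|a-a_0|$. □

Suppose that $w$ is a coordinate, $K'$ consists of the germs in the other coordinates, and $\eta$ is new. Then the arguments in (2.2) with $p_j\ne0$ tend to zero. Differentiation gives
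$$\eta\,\partial_wh\lesssim h,\qquad\text{and}\qquad\eta\,\partial_wh\asymp h\ \text{ if $h$ is new}.\tag{2.3}$$

*Lipschitz coordinates* are positive germs $y_i=\pm(t_i-\chi_i)$ such that, in some ordering of the variables, each $\chi_i$ is a Lipschitz semialgebraic function of the preceding ones. The map $t\mapsto y$ is bi-Lipschitz. We always renumber so that $y_1\ge\dots\ge y_d$. A *monomial* is a product of rational powers of the $y_i$. Let $\mathcal N$ be the ring of germs $V(\mu_1,\dots,\mu_m)$, where the $\mu_j$ are bounded monomials and $V$ is Nash at their limit.

**Lemma 2.5.** *Given finitely many germs, there are Lipschitz coordinates with the following properties.*

(i) *Each nonzero given germ $h$ is a monomial times a unit of $\mathcal N$. In particular, $\|\nabla h\|\lesssim h/y_d$.*

(ii) *Suppose that $a$ and its first partial derivatives are given, and let $M\asymp1+\|\nabla a\|$ be a monomial. Then*
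$$a=a'+y_dMW,\qquad W\in\mathcal N,\quad a'=a'(y_1,\dots,y_{d-1}),\quad\|\nabla a'\|\lesssim M.$$
*Moreover, $a$ has a representative, as a function of $y$, whose gradient changes by $o(M)$ when $y$ moves by $o(y_d)$.*

*Proof.* (i) For each coordinate $t_i$, Lemma 2.4 gives a common center $a_i$ depending on the other coordinates. Cover the graphs of all the $a_i$ by finitely many Lipschitz graphs. Let $t_i=\chi$ be the one nearest to $t$ along $\mathfrak U$. Then $|t_i-\chi|\lesssim|t_i-a_i|$, so the given germs are prepared at $\chi$. Apply induction on $d$ to the coefficients in (2.2) and the derivatives of $\chi$.

This gives the required form, and the Jacobian of $t\mapsto y$ and its inverse have entries in $\mathcal N$. The gradient bound holds because each $y_i\partial/\partial y_i$ preserves $\mathcal N$.

(ii) Finitely many positive elements of an ordered $\mathbb Q$-vector space are nonnegative integer combinations of linearly independent positive elements. To recall why, rescale a relation to the form $\sum_I\gamma_i=\sum_J\gamma_j$. If, say, $\gamma_i\le\gamma_j$, replace $\gamma_j$ by $\gamma_j-\gamma_i$. This shortens the relation, so eventually a generator disappears. At the end, clear denominators.

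Apply this to the magnitudes of the finitely many monomials involved, or of their inverses. We obtain a $\mathbb Q$-basis $z_1,\dots,z_d$ of the monomials, with $z_1,\dots,z_k\to0$ and the others $\asymp1$, such that
$$h:=a/(y_dM)=(z_1\cdots z_k)^{-m}V(z),\qquad \partial a/\partial y_i=MV_i(z).$$
Here $m\in\mathbb N$, and $V,V_i$ are Nash at $\lim z$. Identities between these formulas hold on open sets arbitrarily near $\lim z$, so they hold identically there. Moving $y$ by $o(y_d)$ multiplies each monomial by $1+o(1)$. This proves the last assertion.

Let $e$ be the exponent of $y_d$ in $y_dM$. Then $(y_d\partial/\partial y_d+e)h=V_d$. Expand $h$ as a Laurent series in $z_1,\dots,z_k$, and let $W$ be the sum of the terms with no negative exponent. It is Nash, being obtained by subtracting Taylor polynomials and dividing, one variable at a time. The operator acts term by term, so it annihilates $h-W$. Hence $a':=y_dM(h-W)$ does not depend on $y_d$. Finally, $\|\nabla(y_dMW)\|\lesssim M$. □

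**Proposition 2.6.** *A Lipschitz semialgebraic function on a bounded subset of $\mathbb R^d$ is the restriction of a game function.*

*Proof.* Extend the function $a$ to a box and use induction on $d$. Fix a generic ultrafilter and apply Lemma 2.5 with $M=1$. By induction, the $y_i$ and $a'$ are germs of game functions.

So is $y_i\mu$ for every bounded monomial $\mu$ in $y_1,\dots,y_i$. This follows by induction on $i$ from Lemma 2.3, with $\rho=y_i$, $r=y_{i-1}$ and $y_0:=1$. Lemmas 2.1 and 2.2 then show that
$$y_dW=y_dV(y_d\mu_1/y_d,\dots,y_d\mu_m/y_d),$$
and hence $a$, is the germ of a game function.

By compactness and (P), there are finitely many Lipschitz cells $C_k$ with dense union on which $a$ agrees with game functions $G_k$. For each cell put $\Delta_k:=\sum_i\max\{0,\chi_i-t_i,t_i-\chi_i'\}$, extending its bounds to game functions by induction. This function vanishes on $\overline{C_k}$. Correcting the coordinates one at a time shows that it dominates a positive multiple of the distance to $C_k$. Thus $a=\min_k(G_k+L\Delta_k)$ for large $L$. □

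## 3. Necessary conditions for the optimal value function

We refine the dual estimate of [5] by keeping the term that contains the radius. Write $z=(t,\alpha)$ and $z'=(t',\alpha')$.

**Lemma 3.1.** *Let $f$ be realized by a continuous semialgebraic map $D$. Then $f$ is continuous and semialgebraic, and $f(z)-f(z')\le C\|D(t)-D(t')\|$ whenever $\alpha\le\alpha'$. For $\alpha'>0$ and all $\alpha$,*
$$f(z)-f(z')\le\big\langle D(t)-D(t'),\Pi(x(z'),w(z))\big\rangle+(\alpha-\alpha')\sum_{j=1}^q\phi_j(z')\lambda_j(z).\tag{3.1}$$
*Here $\Pi$ is biaffine, and $x$, $w$ and $\lambda_j\ge0$ are bounded and semialgebraic. The functions $\phi_j\ge0$ are semialgebraic and bounded where $\alpha'$ is bounded away from zero. In particular, $f$ is admissible if $D$ is Lipschitz.*

*Proof.* Semialgebraicity follows from quantifier elimination. Choose semialgebraically a solution $x(z)$. By duality under the Slater condition (cf. [5, Lemma 2.2]), choose also $\lambda_j(z)\ge0$ and $u_j(z)\in U_j^\alpha$ such that
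$$f(z)=c^\top x+\sum_j\lambda_j\big(\mathcal A_j(u_j)^\top x-\mathcal B_j(u_j)\big)\quad\text{for all }x\in\mathbb R^n.\tag{3.2}$$
Put $w:=(\lambda_j,\lambda_ju_j)_j$.

The map $\alpha\mapsto U_j^\alpha$ has a compact convex graph over $[0,2]$, so it is Hausdorff continuous. If $z_k\to z$, a Slater point at $z$ is therefore feasible at $z_k$ with a fixed margin. If $x(z_k)$ were unbounded, a limiting direction would be a recession direction of the solution set at $z$. So $x(z_k)$ is bounded, and (3.2) at the Slater point bounds the multipliers. Compactness makes these bounds uniform.

Evaluate (3.2) at $x(z')$, and split $D(t)$ as $D(t')+(D(t)-D(t'))$. This gives (3.1) with last term $\sum_j\lambda_j(z)\omega_j(\alpha)$, where
$$\omega_j(a):=\max_{u\in U_j^a}\big(\mathcal A_j'(u)^\top x(z')-\mathcal B_j'(u)\big)$$
and the primes refer to $D(t')$. Each $\omega_j$ is concave and nondecreasing, with $\omega_j(\alpha')\le0$. This proves the estimate for $\alpha\le\alpha'$, and Hausdorff continuity gives continuity of $f$. For $\alpha'>0$, let $\phi_j(z')$ be the right derivative of $\omega_j$ at $\alpha'$. Concavity gives (3.1) and $\phi_j(z')\le C/\alpha'$. □

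**Theorem 3.2. (Absence of poles)** *Let $d=1$, and let $f$ be realized by Lipschitz semialgebraic data. Then $f$ has no pole at any point $z_0=(t_0,\alpha_0)$ with $\alpha_0>0$.*

*Proof.* Suppose that there is a pole. The form of (3.1) is preserved by reflecting $t$. It is also preserved by passing to $-f(t,2\alpha_0-\alpha)$, which exchanges the primal and dual factors. So we may take both signs in (1.3) positive.

On a dense open semialgebraic set, $f$ and all the functions in (3.1) are smooth. Letting $\alpha'\to\alpha$ from both sides gives there
$$f_\alpha=\sum_j\phi_j\lambda_j.\tag{3.3}$$
For all but finitely many $r$, the arc $z_r(\delta):=(t_0+\delta,\alpha_0+r\delta^\gamma)$ lies in this set for small $\delta>0$.

Let $\bar x(r),\bar w(r),\bar\phi_j(r)$ be the limits along $z_r$ as $\delta\downarrow0$. Let $\bar x(0),\bar\phi_j(0)$ be their limits as $r\downarrow0$. These exist because the functions are bounded and semialgebraic. With $\dot D$ the right derivative of $D$ at $t_0$, put
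$$k(r',r):=\langle\dot D,\Pi(\bar x(r'),\bar w(r))\rangle,\qquad \Phi(r):=\lim_{\delta\downarrow0}\frac{f(z_r(\delta))-f(z_0)}{\delta}.$$
By (1.2), $\Phi$ is nondecreasing and bounded below. At this stage it may be infinite.

First take $z'=z_{r'}(\delta)$ in (3.1), and let $z\to z_0$ along $z_r$. The last term becomes nonpositive. Dividing by $\delta$ and letting $\delta\downarrow0$ gives $k(r',r)\le\Phi(r')$. Hence
$$k(0,r)\le\Phi(0+).\tag{3.4}$$

Next take $z=z_r(\delta)$, let $z'\to z_0$ along $z_{r'}$, and then let $r'\downarrow0$. We obtain
$$f(z_r(\delta))-f(z_0)\le\delta k(0,r)+o(\delta)+r\delta^\gamma\sum_j\bar\phi_j(0)\lambda_j(z_r(\delta)).$$
Fix $\epsilon>0$. For small $r$, and then small $\delta$, we have $\bar\phi_j(0)\le(1+\epsilon)\phi_j(z_r(\delta))$ for all $j$. Indeed, this is trivial if $\bar\phi_j(0)=0$ and follows from convergence otherwise. By (3.3),
$$\Phi(r)\le k(0,r)+(1+\epsilon)r\varphi(r)<\infty.$$
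Together with (3.4) and Fatou's lemma, this gives, for small $r$,
$$\int_0^r\varphi\le\Phi(r)-\Phi(0+)\le(1+\epsilon)r\varphi(r).$$

Since $\varphi$ is semialgebraic and tends to infinity, $\varphi(r)\sim Cr^{p-1}$ with $C>0$ and $p<1$. If $p\le0$, the integral is infinite. If $0<p<1$, it is asymptotic to $r\varphi(r)/p$. Both are impossible for small $\epsilon$. □

**Example 3.3. (Order-Lipschitz continuity is not sufficient)** On $[0,1]^2$, let
$$f(t,\alpha):=\min\{t,\ \rho,\ (t\rho)^{2/3}\},\qquad\rho:=\max\{0,\alpha-\tfrac12\}.$$
Where the third term is active, its partial derivatives $\frac23f/t$ and $\frac23f/\rho$ are at most $\frac23$. So $f$ is Lipschitz and admissible. At $(0,\frac12)$, the choice $\gamma=\frac12$ gives $\varphi(r)=\frac23r^{-1/3}$ for $0<r<1$. Hence no program (PRLP), of any size, realizes $f$ with Lipschitz semialgebraic data.

If $\frac12$ is replaced by a second data parameter, poles occur arbitrarily near the origin. The converse therefore also fails locally at $\alpha=0$, which is the setting of [5].

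## 4. Monotone game representations

For $0<\theta\le1$, let $\mathcal M_\theta$ be the class of functions $G(D(t),\beta)$ on $T\times[0,1]$. Here $D$ is any $\theta$-Hölder semialgebraic map, and $G$ is a game function in which $\beta$ is positive. For $\theta=1$, Proposition 2.6 allows us to take $D(t)=t$.

We first show that membership depends only on the order of magnitude of the slope in $\beta$.

**Lemma 4.1.** *Let $\Omega$ be a bounded semialgebraic set and $J$ a compact interval. Let $F,w:\Omega\times J\to\mathbb R$ be Lipschitz, semialgebraic and nondecreasing in $\beta\in J$. Suppose that each increment of either function in $\beta$ is at most a fixed multiple of the corresponding increment of the other. If $w$ is the restriction of a game function with $\beta$ positive, then so is $F$.*

*Proof.* Put $w_r:=(1-r)w+rF$ for $r\in[0,1]$. By the hypothesis,
$$|(F-w)(\omega,\beta)-(F-w)(\omega',\beta')|\le C\big(\|\omega-\omega'\|+|r-r'|+|w_r(\omega,\beta)-w_{r'}(\omega',\beta')|\big).$$
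Hence $F-w=V(\omega,r,w_r)$ for a Lipschitz semialgebraic $V$. By Proposition 2.6, we may take $V$ to be a game function.

For small $h>0$, the variable $z$ is positive in $z+hV(\omega,r,z)$. Indeed, its coefficient is $1+hP$ with $P$ biaffine. Write $P$ as a sum of products and use
$$2(1+\phi\psi)=(1+\phi)(1+\psi)+(1-\phi)(1-\psi)\quad\text{for }|\phi|,|\psi|\le1.$$
A similar factorization appears in [14, Proposition 3.5].

Choose $h$ with $1/h\in\mathbb N$. Since $w_{r+h}=w_r+hV(\omega,r,w_r)$, we reach $F$ from $w$ by $1/h$ positive compositions. □

**Lemma 4.2.** *Let $D$ be continuous and semialgebraic, with $t$ among its components. Let $H(t,\beta)$ be a Lipschitz semialgebraic function of $(D(t),\beta)$. If the germ $c(t)$ is a local minimizer of $H(t,\cdot)$, or is constant, then $m(t):=H(t,c(t))$ is the germ of a Lipschitz semialgebraic function of $D(t)$.*

*Proof.* Work where $m,c,D$ are smooth. For $t'$ near $t$,
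$$m(t')\ge H(t,c(t'))-C\|D(t')-D(t)\|\ge m(t)-C\|D(t')-D(t)\|.$$
Using opposite directions gives $|dm|\le C\|dD\|$. Apply (K) to the image of $D$. □

**Proposition 4.3. (Reduction to slopes)** *Let $F:T\times[0,1]\to\mathbb R$ be Lipschitz, semialgebraic and nondecreasing in $\beta$. Suppose that, at each generic ultrafilter with $F_\beta>0$, some $g\in\mathcal M_\theta$ satisfies $g_\beta\asymp F_\beta$. Then $F\in\mathcal M_\theta$.*

*Proof.* By compactness, finitely many functions $g$ and one constant $L$ suffice. Use a single map $D$ for all of them, with $t$ among its components. Fix a generic ultrafilter on $T$, and suppress $t$. Over one of its members, $[0,1]$ splits into finitely many intervals with semialgebraic endpoints. On each interval, either $F$ is constant or some $g$ satisfies $F_\beta/L\le g_\beta\le LF_\beta$.

Consider an interval $(a,b)$ of the second kind. We truncate $g$ before its slope becomes too large. Let $c\in[b,1]$ be maximal such that $g-3LF$ is nonincreasing on $[a,c]$. If $c=1$, put $u:=g(1)$.

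Otherwise $g-3LF$ increases immediately after $c$, and so does $g-2LF$. Thus $c$ is a local minimizer of $g-3LF$. Also, $g-2LF$ attains its minimum over $[a,c]$ at a local minimizer $c'\in[b,c]$. Let $m_3$ and $m_2$ be the respective minimum values, and put $u:=3m_2-2m_3$. The inequalities $m_2\le(g-2LF)(c)$ and $m_3\le(g-3LF)(c')$ give
$$g(b)\le g(c')\le u\le g(c).$$
By Lemma 4.2, $u$ is a Lipschitz function of $D$. The symmetric construction on the left gives a level $\ell\le g(a)$.

The function $\min\{u,\max\{\ell,g\}\}$ is a game function of $(D,\beta)$ with $\beta$ positive. It equals $g$ on $(a,b)$, and its slope is at most $3LF_\beta$ on $[0,1]$. Let $w$ be the sum of these functions over all intervals of the second kind. Its increments are comparable to those of $F$. Lemma 4.1 therefore represents $F$ over a member of the ultrafilter.

By compactness, we obtain representations $G_k$ over finitely many sets $C_k$ with dense union in $T$. For large $L'$,
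$$F(t,\beta)=\min_k\big[G_k(D(t),\beta)+L'\operatorname{dist}(D(t),D(C_k))\big].\qquad\square$$

From now on, for a generic ultrafilter on $T\times[0,1]$, we let $K$ denote the field of germs depending only on $t$. "New" refers to this field. The next lemma measures the distance to a graph $\beta=a(t)$ that need not be Lipschitz.

**Lemma 4.4.** *Assume that, with fewer than $d$ data parameters, every Lipschitz semialgebraic function nondecreasing in $\beta$ belongs to $\mathcal M_\theta$. For each $a\in K$ there are $\rho\in\mathcal M_\theta$ and $a^*,\kappa\in K$ such that*
$$\beta-a^*\lesssim\beta-a,\qquad\rho_\beta\asymp\kappa\gtrsim(1+\|\nabla a\|)^{-1},\qquad\rho\asymp\kappa(\beta-a^*).$$
*If $d=1$ and $t\to t_0$, then either $\rho\ll t-t_0$, or $\rho=\beta-a^*$ with $a^*$ Lipschitz.*

*Proof.* Use induction on $d$. If $\nabla a$ is bounded, take $\rho=\beta-a$. Otherwise apply Lemma 2.5(ii). If $\beta-a\gtrsim y_dM$, then $\beta-a'\lesssim\beta-a$, and induction applies to $a'$.

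Suppose that $\beta-a\ll y_dM$. Choose $i$ with $\partial a/\partial y_i\asymp M$. By the last assertion of Lemma 2.5, we can solve $a=\beta$ by changing only $y_i$, to a value $\sigma$ with
$$\sigma-y_i\asymp(\beta-a)/M.$$
By the implicit function theorem, the germ $\sigma$ depends only on $\beta$ and the other $d-1$ coordinates. It has bounded gradient, and $\sigma_\beta\asymp1/M$.

Let $\tilde\sigma$ be a Lipschitz representative of $\pm\sigma$, with the sign chosen to make its slope positive at the ultrafilter. Its positive variation in $\beta$ is
$$\sigma^+(\beta)=\max_{0\le\beta_1\le\dots\le\beta_{2m}\le\beta}\ \sum_{j=1}^m\big(\tilde\sigma(\beta_{2j})-\tilde\sigma(\beta_{2j-1})\big),$$
where $m$ uniformly bounds the number of monotonicity intervals. This function is Lipschitz, semialgebraic and nondecreasing, so it belongs to $\mathcal M_\theta$. The germ $\tilde\sigma-\sigma^+$ is Lipschitz and independent of $\beta$. Thus $\rho=\pm(\sigma-y_i)$, $a^*=a$ and $\kappa=1/M$ have the required properties. In this case $\rho\ll y_d$, which gives the last assertion. □

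**Proposition 4.5. (Monotone representation)** *Let $F:T\times[0,1]\to\mathbb R$ be Lipschitz, semialgebraic and nondecreasing in $\beta$.*

(i) *$F\in\mathcal M_\theta$ for every $\theta<1$.*

(ii) *Let $d=1$. Then $F\in\mathcal M_1$ unless there are rational $\gamma,p\in(0,1)$ and a generic ultrafilter, with limit $(t_0,\beta_0)$, at which*
$$y^{\gamma-1}F_\beta\asymp\mu^{p-1},\qquad y^\epsilon\ll\mu\ll1\ \text{ for all rational }\epsilon>0.\tag{4.1}$$
*Here $y:=|t-t_0|$ and $\mu:=|\beta-\beta_0|/y^\gamma$.*

*Proof.* We may take $\theta$ rational. We use induction on $d$ and verify the hypothesis of Proposition 4.3 at an ultrafilter with $F_\beta>0$. For $d=0$, we have $F_\beta\asymp|\beta-\beta_0|^{p-1}$ with $p\ge1$. Lemma 2.2 settles this case, including $\theta=1$. Let $d\ge1$.

*Step 1: coordinates.* We list finitely many elements of $K$, according to two cases.

**(A)** *$F_\beta$ is not new.* Choose $\lambda\in K$ with $F_\beta/\lambda\to1$. Let $[a_1',a_2']\subset[a_1,a_2]$ be the maximal intervals around $\beta$ on which $F_\beta/\lambda$ lies in $[\frac34,\frac43]$ and in $[\frac12,2]$, respectively, apart from finitely many points. List $a_i-a_i'$ and $F(a_i)-F(a_i')$ for $i=1,2$.

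**(B)** *$F_\beta$ is new.* By Lemma 2.4, some $\eta=|\beta-a|$ with $a\in K$ is new. List the coefficients in a preparation of $F_\beta$ at $a$.

In both cases, add representatives of a basis of the magnitudes of $K$. Apply Lemma 2.5 and put $y:=y_d$. Every nonzero element of $K$ now has the magnitude of a monomial.

*Step 2: a Lipschitz level close to $F$.* Extend $F$ in $t$ by projection onto $T$. Let $F^0$ be obtained from $F$ by setting the coordinate $y_d$ to zero. By induction $F^0\in\mathcal M_\theta$, and $|F-F^0|\le Cy$ for all $\beta$. If $F^0_\beta\asymp F_\beta$, we are done.

Suppose that $F_\beta^0\ll F_\beta$, and put $H:=F^0-F/2=F/2+O(y)$. Let $c\in K$ be the right end of the maximal interval around $\beta$ on which $H$ is nonincreasing. By Lemma 4.2, $\ell:=2H(c)$ is Lipschitz. Since $H(c)\le H(\beta)$ and $F(c)\ge F(\beta)$,
$$F-\ell\lesssim y.\tag{4.2}$$
If $F_\beta^0\gg F_\beta$, exchange $F$ and $F^0$ to obtain (4.2) again.

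*Step 3: a center.* We find $a,\lambda\in K$ and a rational $p\ne0$ such that, with $\eta=|\beta-a|$,
$$F_\beta\asymp\lambda\eta^{p-1},\qquad F_\beta\eta\lesssim y,\qquad F_\beta\|\nabla a\|\lesssim1.\tag{4.3}$$

In case (A), take $p=1$. For a smooth function $a(t)$, Lipschitz continuity of $F$ in $t$ gives
$$\nabla\big[F(t,a(t))\big]=m\nabla a+O(1),\tag{4.4}$$
where $m$ is either one-sided derivative of $F(t,\cdot)$ at $a(t)$. If $F(a)=\ell$ for some $a\in[a_1,a_2]$, then (4.2) and (4.4) give (4.3).

Otherwise, say $\ell>F(a_2)$, and take $a=a_2$. By (4.2), $\lambda(a_2-\beta)\lesssim y$. If $a_2=1$, there is nothing more to prove. If $a_2<1$, let $m$ be the right derivative at $a_2$ and $m'$ the left derivative at $a_2'$. Then $m'\asymp\lambda$ and $|m-m'|\ge\lambda/4$. Both $F(a_2)-F(a_2')$ and $\lambda(a_2-a_2')$ are $O(y)$. By Lemma 2.5(i),
$$\nabla\big(F(a_2)-F(a_2')\big)\quad\text{and}\quad\lambda\nabla(a_2-a_2')$$
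are bounded. Subtracting the two instances of (4.4) shows that $(m-m')\nabla a_2$ is bounded. This proves (4.3).

In case (B), keep the center from Step 1. Lemma 2.4, applied with $w=F$, gives $b\in K$ such that $F-b$ is new. By (2.3), $\eta F_\beta\asymp F-b\asymp\lambda\eta^p$ for some $\lambda\in K$ and $p\ne0$. Also $\eta F_\beta\lesssim F-\ell\lesssim y$. Differentiating the preparation of $F_\beta$ and using Lemma 2.5(i), we get
$$\partial_\beta\nabla_tF=\nabla_tF_\beta=-F_{\beta\beta}\nabla a+O(F_\beta/y).$$
By (2.3), the left side is $O(1/\eta)$, and $F_{\beta\beta}\asymp F_\beta/\eta$. Multiplying by $\eta$ completes (4.3).

*Step 4: reduction to a monomial.* Apply Lemma 4.4 and replace $\eta$ by $|\beta-a^*|$. The first two relations in (4.3) persist, because either $p=1$ or the magnitude of $\eta$ is unchanged. The third relation, together with $F_\beta\lesssim1$, gives $F_\beta\lesssim\kappa$. Hence there is a monomial $\nu$ such that $g:=\nu|\rho|^p\asymp F_\beta\eta$, and
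$$g\lesssim y,\qquad g\lesssim\rho,\qquad g_\beta\asymp F_\beta.$$

Call a germ *available* if it or its negative is the germ of a function in $\mathcal M_\theta$. It suffices to show that $g$ is available.

For a bounded monomial $\nu'$, the germ $y^\theta\nu'=(y\nu'^{1/\theta})^\theta$ is $\theta$-Hölder, since the germ in parentheses has bounded gradient. By Lemma 2.3 with $r=y^\theta$, it is therefore enough to find an available $\rho_1$, equal to a monomial times a nonzero rational power of $|\rho|$, such that
$$g\lesssim\rho_1\lesssim y^\theta.\tag{4.5}$$
If $\rho\lesssim y^\theta$, take $\rho_1=|\rho|$. So assume $\rho\gg y^\theta$. Then $y\to0$, and we put
$$e:=\sup\{e'\in\mathbb Q\mid\rho\lesssim y^{e'}\}\in[0,\theta].$$

*Step 5: the case $\theta<1$.* If $e=0$, take $\rho_1=y^\theta|\rho|$. If $e>0$, take $\rho_1=|\rho|^k$ with $k$ rational and $\theta<ke<1$, so that $k>1$. In both cases $\rho_1$ is available and $y\lesssim\rho_1\lesssim y^\theta$. This proves (i).

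*Step 6: the case $\theta=d=1$.* Now $y=|t-t_0|$ and $\rho\gg y$. By Lemma 4.4, we may take $\rho=\beta-\beta_0$ with $\beta_0$ constant, and $\eta=|\rho|$. Write $g=y(\eta/y^\gamma)^p$ with $\gamma\in\mathbb Q$. Recall that $\eta$ is new if $p\ne1$.

If $p<0$, then $y^\gamma\ll\eta$, so $\gamma>0$. Put $k:=\max\{1,1/\gamma\}$. Then $y\lesssim\eta^k$. By Lemmas 2.1 and 2.2, $\rho_1:=y(\eta^k/y)^{p/k}$ is available, and it satisfies (4.5).

If $p>0$, then $y\ll\eta\lesssim y^\gamma$, so $\gamma<1$. For $\gamma\le0$, the factor $y^{1-\gamma p}$ is Lipschitz, and Lemma 2.2 makes $g$ itself available.

Let $0<\gamma<1$. The third function of Lemma 2.2 makes $\rho_1:=\eta y^{1-\gamma'}$ available whenever $\gamma'\in(0,1)$ is rational and $\eta\lesssim y^{\gamma'}$. If $p\ge1$, then $\gamma'=\gamma$ gives (4.5). If $p<1$ and $e>\gamma$, then any rational $\gamma'$ with $e-p(e-\gamma)<\gamma'<e$ gives (4.5). The only remaining case is $p<1$ and $e=\gamma$, which is (4.1). □

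## 5. Characterizations of the optimal value function

The first lemma uses a curve selection device from the Yomdin–Gromov reparametrization argument.

**Lemma 5.1.** *If $f$ is admissible, then $f(t,\beta^N)$ is Lipschitz on $T\times[0,1]$ for all large $N\in\mathbb N$.*

*Proof.* Let $\omega(\alpha)$ be the supremum over $t$ of the right derivative of $f(t,\cdot)$ at $\alpha\in(0,1)$. It is bounded on each $[\epsilon,1)$. Choose a semialgebraic curve $t(\alpha)$ on which that derivative is at least $\omega(\alpha)/2$. For small $\alpha>0$,
$$\tfrac12\omega(\alpha)\le\Big|\frac{d}{d\alpha}f(t(\alpha),\alpha)\Big|+\kappa\|t'(\alpha)\|.$$
Both terms come from derivatives of bounded Puiseux series. Hence $\omega(\alpha)=O(\alpha^{1/N-1})$ for large $N$. Continuity and (1.2) finish the proof. □

**Lemma 5.2.** *Let $N=2^k$ with $k\ge1$, and suppose that $f(t,\beta^N)\in\mathcal M_\theta$. Then $f$ is realized by $\theta$-Hölder semialgebraic data, and by affine data if $\theta=1$.*

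*Proof.* We use a chain as in Sturm's example [15]. With $u^0:=0$, let $U^\alpha$ be defined by
$$\begin{pmatrix}u^{i-1}&u^i\\u^i&1\end{pmatrix}+\alpha I\succeq0,\qquad i=1,\dots,k.$$
The maximum of $u^k$ over this compact set is $\sigma_k(\alpha)$, where $\sigma_0=0$ and $\sigma_i=\sqrt{(1+\alpha)(\sigma_{i-1}+\alpha)}$.

The function $\beta\mapsto\sigma_k(\beta^N)$ has positive derivative on $(0,1]$ and Puiseux expansion $\beta+o(\beta)$ at zero. So it is bi-Lipschitz, and Lemma 4.1 applies to its inverse. By composition,
$$f(t,\alpha)=\min_{\xi\in X}\max_{\zeta\in Y}\Big[P_t(\xi,\zeta)+\sigma_k(\alpha)\sum_j\phi_j(\xi)\psi_j(\zeta)\Big].$$
Here $\phi_j,\psi_j$ are nonnegative and affine, and the coefficients of the biaffine form $P_t$ have the required dependence on $t$.

In suitable coordinates on its affine hull, $X=\{\xi\mid I+\sum\xi_iB_i\succeq0\}$. For a large constant $R$, minimize $z$ over $(\xi,r,z)$ subject to
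$$\begin{aligned}
-\textstyle\sum_i\xi_i\operatorname{tr}(B_iZ)&\le1&&\text{for all }Z\succeq0\text{ with }\operatorname{tr}Z=1,\\
P_t(\xi,\zeta)+\textstyle\sum_jr_j\psi_j(\zeta)&\le z&&\text{for all }\zeta\in Y,\\
u^k\phi_j(\xi)\le r_j&\le R&&\text{for all }u\in U^\alpha\text{ and all }j.
\end{aligned}$$
The first two uncertainty sets are fixed, and dummy coordinates give all sets the same dimension. The first constraint says that $\xi\in X$. Since $\psi_j\ge0$, the choice $r_j=\sigma_k(\alpha)\phi_j(\xi)$ is optimal. So the value is $f(t,\alpha)$.

The solution set is nonempty and bounded. A Slater point is given by $\xi=0$, $r_j=R-1$ and large $z$. □

**Theorem 5.3. (Converse up to an arbitrarily small Hölder loss)** *For any $d$ and any $f:T\times[0,1]\to\mathbb R$, the following are equivalent.*

(i) *$f$ is admissible.*

(ii) *For every $\theta\in(0,1)$, $f$ is realized by $\theta$-Hölder semialgebraic data.*

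*Proof.* The implication (i) ⇒ (ii) follows from Lemma 5.1, Proposition 4.5(i) and Lemma 5.2.

Conversely, Lemma 3.1 shows that $f$ is continuous, semialgebraic and nondecreasing in $\alpha$. It also shows that $f$ is Lipschitz in $\alpha$ away from zero, uniformly in $t$. The modulus
$$\sup\{|f(t,\alpha)-f(t',\alpha)|\ :\ \|t-t'\|\le h,\ \alpha\in[0,1]\}$$
is semialgebraic in $h$ and is $O(h^\theta)$ for every $\theta<1$. By its Puiseux expansion, it is $O(h)$. So $f$ is admissible. □

**Theorem 5.4. (Exact characterization for one data parameter)** *For $d=1$ and $f:T\times[0,1]\to\mathbb R$, the following are equivalent.*

(i) *$f$ is realized by affine data.*

(ii) *$f$ is realized by Lipschitz semialgebraic data.*

(iii) *$f$ is admissible and has no pole at any point with $\alpha_0>0$.*

*Proof.* The implication (i) ⇒ (ii) is immediate, and (ii) ⇒ (iii) follows from Lemma 3.1 and Theorem 3.2.

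Assume (iii). The function $h:=\alpha f_\alpha$ satisfies a nonzero polynomial equation in $(t,\alpha,h)$, of some degree $m$. Choose $N=2^k\ge m$ so large that $F(t,\beta):=f(t,\beta^N)$ is Lipschitz. By Proposition 4.5(ii) and Lemma 5.2, it remains to exclude (4.1).

Suppose that (4.1) holds with $\beta_0=0$. Then $h\asymp y^{1-\gamma p}\alpha^{p/N}$, and the magnitudes of $y$ and $\alpha$ are linearly independent over $\mathbb Q$. Expand the polynomial equation in $y,\alpha,h$. Two of its terms have equal magnitude, and by independence they have different degrees in $h$. Comparing exponents of $\alpha$ shows that $p/N$ is a positive rational number with denominator at most $m$. Thus $p\ge N/m\ge1$, a contradiction.

Suppose that (4.1) holds with $\beta_0>0$. The map $\beta\mapsto\beta^N$ is locally bi-Lipschitz, so (4.1) also holds for $f$ at $\alpha_0=\beta_0^N$. Take a cylindrical cell of the ultrafilter in the $(\mu,y)$-plane on which $y^{\gamma-1}f_\alpha/\mu^{p-1}$ lies between two positive constants.

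The base of this cell is an interval $(0,\mu_0)$. Its lower boundary is $y=0$, because $y\ll\mu^l$ for every $l\in\mathbb N$. Letting $y\downarrow0$ with $\mu=r$ fixed gives $\varphi(r)\asymp r^{p-1}$. This is a pole at $(t_0,\alpha_0)$, contrary to (iii). □

**Remark 5.5. (The role of fixed uncertainty sets)** The necessary conditions hold in particular when all $e_j=1$, as in [5]. The affine converse does require fixed sets.

To see this, suppose that all sets grow, the data are affine, and $f$ is independent of $\alpha$. Since $U_j^{\alpha+h}$ contains a neighborhood of $U_j^\alpha$ of radius proportional to $h$, we have $\phi_j>0$ unless the $j$th constraint function at the solution is constant in $u$. By (3.3) and complementary slackness, at a generic parameter every constraint function with $\lambda_j>0$ therefore vanishes identically in $u$. These linear equations in $x$ determine $c^\top x$, so $f$ is piecewise rational by Cramer's rule. Even $f(t,\alpha)=\sqrt{1+t^2}$ would thus be excluded.

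## 6. Conclusions

For well-posed programs with growing and fixed spectrahedral uncertainty sets, we have determined all optimal value functions of one affine data parameter and the radius. Besides admissibility, they obey exactly one further law, the absence of poles at positive radii. In any number of data parameters, admissibility alone is sufficient once semialgebraic data are allowed an arbitrarily small Hölder loss.

Two questions are not settled here. For $d\ge2$ and Lipschitz data, Theorem 3.2 applies along every Lipschitz semialgebraic arc, but we have no complete criterion. We also have no characterization when every uncertainty set is required to grow.
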